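# The Query Complexity of Robust Submodular Partitioning

Claude

*Autonomous unpublished manuscript*

## A Cost of Robust Partitioning

Wang et al. (2019) split a data set into mini-batches so that the worst batch is as representative as possible. Their lazy greedy algorithm keeps one priority queue per batch and needs 151 GB on ImageNet. Their hierarchical version reduces this to 4.6 GB. The underlying expense is that every element may be evaluated against every batch. Since all batches are scored by the same function, we ask whether this is necessary: **how many function evaluations does a good robust partition require?**

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$, and write $f(x|S)=f(S\cup\{x\})-f(S)$. Let $n=|V|=mk$ with $m,k\ge2$. We write OPT for the maximum of $\min_i f(A_i)$ over partitions of $V$ into $m$ blocks of size $k$. A *query* returns $f(S)$ for any chosen $S$. Logarithms are in base 2, and $\ell=\log\log(8k)$.

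| Algorithm | Queries | Approximation ratio |
|---|---|---|
| Deterministic, $r$ levels (Wang et al., 2019) | up to order $n^2$ | $(\frac{\tau-1}{2\tau-1})^r\frac1m$, if their balance parameter satisfies $\tau\ge2$ |
| Deterministic, $r$ levels (Theorem 1) | $O(r\,m^{1/r}n\ell)$ | $2^{-r}/3$ |
| Any deterministic, for $k=n^{o(1)}$ (Theorem 2) | $n^{1+o(1)}$ | at most $1/k+o(1)$ |
| Randomized (Theorem 3) | $O(n\ell\log\ell)$ | $1/7$ |

Thus a deterministic algorithm can reach a constant ratio with $O(n^{1+\delta})$ queries for every $\delta>0$, but not with $n^{1+o(1)}$. With the latter budget and a fixed $k$, the best limiting ratio is exactly $1/k$, which singleton values alone already give. Randomization removes this barrier. Theorem 1 also removes both the factor $1/m$ and the assumption on $\tau$ from the earlier hierarchical guarantee.

Without the size constraint, the min-block greedy rule was analyzed by Wei et al. (2015). Constant ratios go back to Krause et al. (2009), and the best we know of is $2/5$ (Boehmer, 2026). Wang et al. (2021) obtain a constant ratio with the size constraint. The deterministic constant-ratio algorithms in this line may use order $nm$ queries or more, and we know of no earlier superlinear lower bound against arbitrary constant ratios. Selecting a single block behaves differently. There a deterministic constant ratio takes $O(n)$ queries (Kuhnle, 2021), although the exact ratio $1-1/e$ takes $\Omega(n^{4/3})$ (arXiv:2612.21633).

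## B Hierarchical Routing for Robust Partitioning

We first reduce the problem to testing a target value $\gamma>0$, treating large elements separately as in Krause et al. (2009).

Call $x$ *heavy* if $f(\{x\})\ge\gamma$, and *light* otherwise. Each heavy element can supply a block by itself, so we are done if there are at least $m$ of them. Otherwise let their number be $m-m'$, with $m'\ge1$. At least $m'$ blocks of an optimal partition contain only light elements. Fix such blocks $O_1,\dots,O_{m'}$.

A *test* for $\gamma$ *succeeds* if it finds $m'$ disjoint sets of light elements, each of size at most $k$ and value at least $\gamma$. Adding the heavy singletons and filling all blocks arbitrarily then gives a partition of value at least $\gamma$.

**Lemma 1.** *Ratio $1/k$ is attainable with $n$ queries. Suppose that $c\ge1$ and that a test succeeds whenever $\mathrm{OPT}\ge c\gamma$. Then for any fixed $\lambda>1$, ratio $1/(c\lambda)$ is attainable with $n$ queries and $O(\ell)$ tests.*

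*Proof.* Let $\sigma$ be the $m$-th largest singleton value. Separating the $m$ best singletons gives value at least $\sigma$. Some optimal block avoids the $m-1$ best singletons, so $\mathrm{OPT}\le k\sigma$. This proves the first claim, and we may assume $\sigma>0$.

Run binary search over the targets $\sigma\lambda^i$, between $\sigma$, which is attained, and the first target above $k\sigma$, which is not. It ends with an attained target $\gamma$ such that $\lambda\gamma$ fails. Hence $\mathrm{OPT}<c\lambda\gamma$. □

Our deterministic test uses a rooted tree with $m'$ leaves, depth at most $r$, and at most $\Delta=\lceil m^{1/r}\rceil$ children per node. To build it, keep the paths to $m'$ leaves of the complete $\Delta$-ary tree of depth $r$, and suppress non-root nodes with one child. An *inner* node is one that is neither the root nor a leaf. There are fewer than $m'$ inner nodes.

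Each non-root node $v$ stores a set $R_v$. A leaf is *active* while $f(R_v)<\gamma$, and any other node is active while it has an active child. For the current element $x$, let $\mathrm{best}(v)$ be an active child $u$ of $v$ that maximizes $f(x|R_u)$.

**Algorithm 1: Hierarchical Routing Test**

```
R_v := {} for every non-root node v
for each light element x do
    v := best(root)
    while v is not a leaf and f(x | R_best(v)) >= f(x | R_v)/2 do
        v := best(v)
    if f(x | R_v) >= γ/k then add x to R_v, else discard x
    if no leaf is active then return the sets at the leaves
fail
```

For $r=1$ this is a thresholded form of the greedy allocation of Lehmann et al. (2006). The inner sets are the additional ingredient. An element stays at $v$ only if it looks useful at $v$ but much less useful at every active child. The set $R_v$ therefore records what those children already have in common, and one query to it stands in for the whole subtree.

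## C Proof of Theorem 1

**Theorem 1.** *For every integer $r\ge1$, a deterministic algorithm attains ratio $2^{-r}/3$ with $O(r\,m^{1/r}n\ell)$ queries and $O(n)$ words of memory.*

*Proof.* If we store the values $f(R_v)$, each element costs at most $r\Delta$ queries per test. The sets $R_v$ are disjoint, which gives the memory bound. Each element added to a leaf has gain at least $\gamma/k$, so a leaf receives at most $k$ elements.

The ratio depends on the following invariant.

**Lemma 2.** *At any time, if $u$ is an active child of an inner node $v$, then $f(R_v)\le2f(R_u)$.*

*Proof.* Let $x_1,\dots,x_s$ be the elements of $R_v$ in order of insertion. The node $u$ was active when $x_i$ stopped at $v$, and $R_u$ has only grown since. Hence $f(x_i|R_u)\le\frac12f(x_i|\{x_1,\dots,x_{i-1}\})$. Summing over $i$,
$$f(R_v)\le f(R_u)+\sum_i f(x_i|R_u)\le f(R_u)+\tfrac12f(R_v).\qquad□$$

By following active children down to a leaf, we see that an active node $v$ at depth $j\ge1$ satisfies
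$$f(R_v)<2^{r-j}\gamma. \tag{1}$$
An inner node is still active just after it receives an element, so (1) holds for every inner node at the end. Every leaf has value below $2\gamma$, because its last element is light.

Suppose the test fails. Let $w(x)$ be the gain of $x$ at $\mathrm{best}(\mathrm{root})$ when $x$ is processed. If $x$ stops at depth $j$, its gain there is at least $2^{-(j-1)}w(x)$. The gains of the elements stored at a node add up to the value of its set. Therefore:

- The elements stored at one inner node have total weight $w$ at most $2^{r-1}\gamma$, by (1).
- The elements stored at one leaf have total weight at most $2\cdot2^{r-1}\gamma$.
- Each discarded element has weight at most $2^{r-1}\gamma/k$.

The sets $O_i$ contain $m'k$ elements in all, so their total weight is at most $4\cdot2^{r-1}\gamma m'$.

We finish with the usual averaging step (compare Boehmer, 2026, Lemma 3.4). Some child $u$ of the root was active throughout, so its final set satisfies $f(x|R_u)\le w(x)$ for every light $x$. Using (1) for $u$,
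$$m'\,\mathrm{OPT}\le\sum_{i=1}^{m'}f(O_i)\le m'f(R_u)+\sum_{i=1}^{m'}\sum_{x\in O_i}w(x)<5\cdot2^{r-1}\gamma m'.$$
Lemma 1 with $c=5\cdot2^{r-1}$ and $\lambda=6/5$ completes the proof. □

## D Proof of Theorem 2

**Theorem 2.** *Let $q\ge1$ and $0<\varepsilon<1$, and suppose that*
$$L=\left\lfloor\frac{\log m}{\log(17qk^6/\varepsilon^3)}\right\rfloor\ge1 .$$
*For every deterministic algorithm that makes at most $qn$ queries, there is an $f$ with $\mathrm{OPT}>0$ on which its output $A_1,\dots,A_m$ satisfies*
$$\min_i f(A_i)\le\frac1m\sum_{i=1}^m f(A_i)\le(1+\varepsilon)\left(\frac1k+L^{-\varepsilon/12}\right)^{1-\varepsilon}\mathrm{OPT}.$$

*Proof.* We use an adversary from metric clustering (Chang, 2018; Bateni et al., 2023). It keeps most compared points close together while leaving most pairs far apart. To use it here, we need a monotone submodular function whose value on $S$ depends only on the distances within $S$. The function must separate tight sets from spread ones, and it must exist on every metric the adversary might produce.

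**Proposition 1.** *Let $0<\varepsilon<1$. There is a rule assigning a number $g(S)$ to each finite metric space $S$, with $g(\emptyset)=0$, such that:*

*(a) on the subsets of any finite metric space, $g$ is monotone and submodular;*

*(b) if $S$ has $s$ points and all distances between distinct points equal $z$, then*
$$g(S)=\frac{s}{\big(1+(s-1)(1+z)^{-\varepsilon/12}\big)^{1-\varepsilon}}.$$

Related functions are studied by Devriendt (2025) and by Bryant and Tupper (2026). Ours is modeled on the submodularity of Newtonian capacity (Choquet, 1954). Its kernel need not be positive definite, so we prove the required positivity directly.

**Definition 1.** *Put $a=2/\varepsilon-1>1$ and $\beta=\varepsilon/12$. For a finite metric space $(V,d)$, let $\rho(x,y)=1+d(x,y)$, and let $\kappa$ be the matrix with entries $\rho(x,y)^{-\beta}$. For $\pi\in(0,\infty)^V$, define*
$$p=\kappa\pi,\qquad \mu_x=\pi_x\,p_x^{\,a},\qquad W=\mathrm{diag}(a\pi_x/p_x).$$

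The function $\rho$ satisfies the triangle inequality for all triples, including those with repeated points. The next lemma is the known Ptolemy inequality for square roots of metrics (Foertsch et al., 2007). We use it to normalize a kernel by one of its columns, a standard device in potential theory (see Frazier et al., 2014).

**Lemma 3.** *For any $b\in V$, the function $\tilde\rho(x,y)=\sqrt{\rho(x,y)/(\rho(x,b)\rho(y,b))}$ satisfies the triangle inequality for all triples.*

*Proof.* Let $A,B,C,D$ be the $\rho$-lengths of the sides $xy,yz,zb,bx$ of a quadrilateral. After clearing denominators, $\tilde\rho(x,z)\le\tilde\rho(x,y)+\tilde\rho(y,z)$ becomes
$$\sqrt{\rho(x,z)\rho(y,b)}\le\sqrt{AC}+\sqrt{BD}.$$
This is invariant under the symmetries of the quadrilateral, so assume $A\le C$ and $B\le D$. Then
$$\rho(x,z)\rho(y,b)\le(A+B)\rho(y,b)\le A(B+C)+B(A+D)\le\big(\sqrt{AC}+\sqrt{BD}\big)^2.\qquad□$$

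**Lemma 4.** *For every $\pi\in(0,\infty)^V$, the matrix $I+\kappa W$ is invertible, and all entries of $\Gamma=(I+\kappa W)^{-1}\kappa$ are positive.*

*Proof.* For $\lambda\in[0,1]$, write $\Gamma_\lambda=(I+\lambda\kappa W)^{-1}\kappa$ when the inverse exists. We first show that if $\Gamma_\lambda$ exists and is entrywise nonnegative, then it is entrywise positive.

Fix $b\in V$, take $\tilde\rho$ from Lemma 3, and set
$$\eta=2\beta,\qquad h_x=\kappa(x,b),\qquad u_x=\Gamma_\lambda(x,b)/h_x\ge0,\qquad \omega_x=\lambda a\pi_xh_x^2/p_x.$$
We have $\tilde\rho(x,y)^{-\eta}=\kappa(x,y)/(h_xh_y)$. Column $b$ of the identity $\Gamma_\lambda+\lambda\kappa W\Gamma_\lambda=\kappa$ therefore reads
$$u_x=1-\sum_y\tilde\rho(x,y)^{-\eta}\omega_yu_y\qquad\text{for all }x. \tag{2}$$

Fix $x$, and let $N_s=\{y:\tilde\rho(x,y)\le s\}$. Any $y,z\in N_s$ satisfy $\tilde\rho(y,z)\le2s$. Thus $p_y\ge(2s)^{-\eta}h_y\sum_{z\in N_s}h_z\pi_z$ for $y\in N_s$, and so
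$$\sum_{y\in N_s}\omega_y\le a(2s)^\eta. \tag{3}$$

Suppose that $u_x=0$. For $t\ge0$ define
$$\varphi(t)=1-\sum_z(t+\tilde\rho(x,z))^{-\eta}\omega_zu_z .$$
Since $\tilde\rho(x,y)+\tilde\rho(x,z)\ge\tilde\rho(y,z)$, equation (2) gives $u_y\le\varphi(\tilde\rho(x,y))$ for every $y$.

The function $\varphi$ is smooth on $[0,\infty)$, vanishes at 0, and tends to 1 at infinity. Hence $\varphi(t)/\sqrt t$ attains a positive maximum at some $t>0$. For this $t$,
$$\varphi'(t)=\frac{\varphi(t)}{2t}\qquad\text{and}\qquad u_y\le\varphi(t)\sqrt{\frac{t+\tilde\rho(x,y)}{t}}\quad\text{for all }y.$$
Differentiating $\varphi$ and then applying (3),
$$\begin{aligned}
\frac{\varphi(t)}{2t}&\le\frac{\eta\,\varphi(t)}{\sqrt t}\sum_y(t+\tilde\rho(x,y))^{-\eta-1/2}\omega_y\\
&=\frac{\eta\,\varphi(t)}{\sqrt t}\,(\eta+\tfrac12)\int_0^\infty(t+s)^{-\eta-3/2}\sum_{y\in N_s}\omega_y\,ds\\
&\le\frac{\eta\,\varphi(t)}{\sqrt t}\,(\eta+\tfrac12)\,a2^\eta\int_0^\infty(t+s)^{-3/2}\,ds\\
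&=\eta a\,2^\eta(2\eta+1)\frac{\varphi(t)}{t}.
\end{aligned}$$
But $\eta a<1/3$ and $\eta<1/6$, and $2^{1/6}<9/8$. The last coefficient is therefore below $\frac13\cdot\frac98\cdot\frac43=\frac12$, a contradiction. So $u_x>0$, as claimed.

Now consider the set of $\lambda\in[0,1]$ for which $\Gamma_\lambda$ exists and is positive. It contains 0 and is relatively open. On this set, $\Gamma_\lambda=\kappa-\lambda\kappa W\Gamma_\lambda$ lies entrywise between 0 and $\kappa$, so $(I+\lambda\kappa W)^{-1}=I-\lambda\Gamma_\lambda W$ is bounded. At a limit point of the set, the inverse therefore exists and $\Gamma_\lambda$ is nonnegative, hence positive. The set is thus also closed, and it equals $[0,1]$. □

*Proof of Proposition 1.* The map $\pi\mapsto\mu$ has Jacobian $\mathrm{diag}(p_x^a)(I+W\kappa)$. This is invertible by Lemma 4, because $\det(I+W\kappa)=\det(I+\kappa W)$.

The map is also proper from $(0,\infty)^V$ to itself. Indeed, let $\mu$ range over a compact subset. Then $\pi_x^{1+a}\le\mu_x$ bounds $\pi$, and hence $p$, from above, and $\pi_x=\mu_x/p_x^a$ bounds $\pi$ away from zero.

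Hadamard's theorem says that a proper smooth map $\mathbb R^N\to\mathbb R^N$ with everywhere invertible Jacobian is a diffeomorphism. Applied in logarithmic coordinates, it shows that each positive $\mu$ determines a unique positive $\pi$, which depends smoothly on $\mu$. Define
$$E_V(\mu)=\pi^{\mathsf T}\kappa\pi .$$

We have $d\mu_x=p_x^a\,d\pi_x+a\pi_xp_x^{a-1}dp_x$. Symmetry of $\kappa$ gives $\sum_xp_x\,d\pi_x=\sum_x\pi_x\,dp_x=\frac12dE_V$, so $\sum_xp_x^{1-a}d\mu_x=\frac{1+a}{2}dE_V$. Also, $dp=\kappa\,d\pi$ gives $(I+\kappa W)\,dp=\kappa\,\mathrm{diag}(p_x^{-a})\,d\mu$. Hence
$$\frac{\partial E_V}{\partial\mu_x}=\varepsilon\,p_x^{1-a}>0,\qquad\frac{\partial p_x}{\partial\mu_y}=\Gamma(x,y)\,p_y^{-a}>0 .$$
Since $a>1$, every partial derivative of $E_V$ is positive and decreasing in every coordinate. So for each $\zeta>0$, the set function $S\mapsto E_V(\mathbf 1_S+\zeta\mathbf 1)$ is monotone and submodular.

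Define $g(S)=E_S(\mathbf 1)$, computed within the metric space $S$. As $\zeta\to0$, the vectors $\pi$ that correspond to $\mathbf 1_S+\zeta\mathbf 1$ stay bounded and tend to zero outside $S$, because $\pi_x^{1+a}\le\mu_x$. Every limit point solves $\pi_xp_x^a=1$ within $S$, and this solution is unique. Thus $E_V(\mathbf 1_S+\zeta\mathbf 1)\to g(S)$, which proves (a).

For (b), let $U=1+(s-1)(1+z)^{-\beta}$ be the common row sum of $\kappa$. The solution is $\pi_x=U^{-a/(1+a)}$ for all $x$, so $g(S)=sU^{1-2a/(1+a)}=sU^{-(1-\varepsilon)}$. □

We can now construct the hard instance. It will be
$$f(S)=\min\Big\{k,\ g(S)+\frac{\varepsilon|S|}{2k}\Big\}$$
for a metric on $V$ that we choose while the algorithm runs. Whatever the metric is, $f$ is monotone and submodular.

Put $K=2k^2/\varepsilon$. A query with $|S|\ge K$ has answer $k$. To answer a smaller query, we commit to the at most $K^2/2$ distances within $S$ and evaluate $g(S)$ from them.

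We maintain a graph $G$ on $V$, initially without edges. A vertex is *saturated* once its degree reaches $D=\lceil16qk^6/\varepsilon^3\rceil$. Let $G^+$ be $G$ together with all edges between unsaturated vertices.

To commit to the distance between $x$ and $y$, we report $\min\{L,\mathrm{dist}_{G^+}(x,y)\}$. If $x$ and $y$ are connected in $G^+$, we also add the edges of one shortest path to $G$. The unsaturated vertices form a clique in $G^+$, so this adds at most one new edge, and no degree ever exceeds $D$.

Over time $G$ only grows and $G^+$ only shrinks. Take any graph between the final $G$ and the final $G^+$. It contains every recorded path and is contained in every earlier $G^+$. Its distances, truncated at $L$, therefore agree with all our commitments.

At the end, $G$ has at most $qnK^2/2$ edges. So at most $qnK^2/D\le\varepsilon m/(4k)$ vertices are saturated. Call an output block *clean* if it contains no saturated vertex. Obtain $G^*$ from $G$ by making every clean block a clique, and let $d=\min\{L,\mathrm{dist}_{G^*}\}$. Since $G\subseteq G^*\subseteq G^+$, the resulting $f$ agrees with every answer given.

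By Proposition 1(b) with $z=1$, a clean block has value at most $2^\beta k^\varepsilon+\varepsilon/2$. The other blocks have value at most $k$ and form at most an $\varepsilon/(4k)$ fraction of all blocks. Since $2^\beta\le1+\varepsilon/12$,
$$\frac1m\sum_if(A_i)\le(1+\varepsilon)k^\varepsilon. \tag{4}$$

Finally, $G^*$ has maximum degree at most $D+k-1\le M$, where $M=17qk^6/\varepsilon^3$. Each point thus has fewer than $M^L\le m$ other points at distance less than $L$.

The theorem of Hajnal and Szemerédi (1970) states that a graph of maximum degree less than $m$ has a proper $m$-coloring whose class sizes differ by at most one. Apply it to the graph of pairs at distance less than $L$. We obtain $m$ blocks of size $k$ within which all distances equal $L$. Proposition 1(b) gives
$$\mathrm{OPT}\ge\frac{k}{(1+kL^{-\beta})^{1-\varepsilon}}=\frac{k^\varepsilon}{(1/k+L^{-\beta})^{1-\varepsilon}}. \tag{5}$$
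Together, (4) and (5) prove the theorem. □

## E Proof of Theorem 3

**Theorem 3.** *For $0<\xi\le1/2$, a randomized algorithm attains ratio $1/7$ with probability at least $1-\xi$, using $O(n\ell\log(\ell/\xi))$ queries.*

*Proof.* The test applies the threshold rule of streaming maximization (Badanidiyuru et al., 2014) to one block at a time. Read the light elements in uniformly random order, and add $x$ to the current set $S$ if $f(x|S)\ge\gamma/k$. When $f(S)\ge\gamma$, set $S$ aside and start a new set. Stop after $m'$ sets are complete. This takes at most $n$ queries, and each set has size at most $k$ and value below $2\gamma$.

We show that if $\mathrm{OPT}\ge6\gamma$, the success probability $P$ exceeds $1/17$. For the analysis, add null elements so that the number $N$ of light elements is divisible by 5.

Order each $O_i$, and let $w(x)$ be the gain of $x\in O_i$ over its predecessors. Then $\sum_{x\in O_i}(w(x)-\gamma/k)\ge5\gamma$. We can therefore choose weights $0\le\nu(x)\le\max\{0,w(x)-\gamma/k\}$ with total $\nu(O_i)=5\gamma$ for each $i$. Put $\nu=0$ elsewhere.

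Let $U_j$ be the set of the last $j$ elements in the order. Let $c_j$ be the conditional expectation, given the past, of the gain accepted at the step when $U_j$ is unread. Set $c_j=0$ if the test has already stopped.

Suppose it has not stopped, and let $X_i=\{x\in O_i\cap U_j:\nu(x)>0\}$. By submodularity,
$$\sum_{x\in X_i}\big(f(x|S)-\gamma/k\big)\ge f(X_i)-f(S)-|X_i|\gamma/k\ge\nu(X_i)-\gamma .$$
The gain accepted from any $x$ is nonnegative and at least $f(x|S)-\gamma/k$. The next element is uniform in $U_j$, so $c_j\ge(\nu(U_j)-m'\gamma)/j$.

Define
$$Y=\sum_{j=N/5+1}^N\frac{\nu(U_j)-m'\gamma}{j},\qquad H=\sum_{j=N/5+1}^N\frac1j\le\ln5 .$$
Since $\mathbb E\,\nu(U_j)=5m'\gamma j/N$, we have $\mathbb EY=(4-H)m'\gamma$. We always have $Y\le4Hm'\gamma$, and on failure $\sum_jc_j\ge Y$. The total accepted gain is at most $2m'\gamma$, so
$$2m'\gamma\ge\mathbb E\sum_jc_j\ge\mathbb E[Y\mathbf 1_{\mathrm{fail}}]\ge(4-H-4HP)\,m'\gamma .$$
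Hence $P\ge(2-\ln5)/(4\ln5)>1/17$.

Repeat each test $O(\log(\ell/\xi))$ times, take a union bound over the $O(\ell)$ targets tested, and apply Lemma 1 with $c=6$ and $\lambda=7/6$. □

## F Discussion about the Query Exponent

**Corollary 1.** *(a) If $k=n^{o(1)}$, the best ratio of a deterministic algorithm with $n^{1+o(1)}$ queries is $1/k+o(1)$.*

*(b) For $0<\delta<1$, let $\alpha(\delta)$ be the supremum of the ratios that a deterministic algorithm can guarantee for all $m$ and $k$ with $O(n^{1+\delta})$ queries. Then*
$$2^{-1/\delta}/6\le\alpha(\delta)\le O(\delta^{1/48}).$$

*Proof.* (a) Lemma 1 attains $1/k$. Since $x^{1-\varepsilon}\le(1-\varepsilon)x+\varepsilon$, the ratio in Theorem 2 is at most $1/k+L^{-\varepsilon/12}+2\varepsilon$. For each fixed $\varepsilon$ we have $L\to\infty$, and $\varepsilon$ is arbitrary.

(b) For the lower bound, use Theorem 1 with $r=\lfloor1/\delta\rfloor+1$. For the upper bound we may assume $\delta\le1/4$. Use Theorem 2 with $\varepsilon=1/2$ and $k=\lceil1/\delta\rceil$, noting that $L\ge1/\delta-2$ for large $m$. □

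At the ImageNet scale of Wang et al. (2019), $k=128$ and $m\approx10^4$. With three levels, Algorithm 1 makes at most 66 queries per element in each test, and the resulting ratio is $1/24$. The earlier five-level guarantee is about $3\times10^{-6}$. These are worst-case bounds, and we have not run experiments.

We have not determined whether $1/\alpha(\delta)$ grows polynomially or exponentially in $1/\delta$. Theorem 2 also concerns general functions given by an oracle, and it says nothing once $k^6\ge m$. Faster deterministic algorithms may therefore exist for very large batches, or for the nearest neighbor function with an explicit similarity graph.

## References

- A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi and A. Krause (2014). Streaming submodular maximization: massive data summarization on the fly. *KDD*.
- M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni and A. Wiese (2023). Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. arXiv:2303.11843.
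- K. Boehmer (2026). Submodular max-min allocation under identical valuations. arXiv:2604.12417.
- D. Bryant and P. F. Tupper (2026). Submodular and strongly submodular functions and diversities. arXiv:2608.11468.
- C.-L. Chang (2018). Metric 1-median selection: query complexity vs. approximation ratio. *ACM Trans. Comput. Theory*.
- G. Choquet (1954). Theory of capacities. *Ann. Inst. Fourier*.
- K. Devriendt (2025). The geometry of magnitude for finite metric spaces. arXiv:2510.14684.
- *Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization* (2026). arXiv:2612.21633.
- T. Foertsch, A. Lytchak and V. Schroeder (2007). Nonpositive curvature and the Ptolemy inequality. *IMRN*.
- M. Frazier, F. Nazarov and I. Verbitsky (2014). Global estimates for kernels of Neumann series and Green's functions. *J. London Math. Soc.*
- A. Hajnal and E. Szemerédi (1970). Proof of a conjecture of P. Erdős. *Combinatorial Theory and Its Applications II*.
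- A. Krause, R. Rajagopal, A. Gupta and C. Guestrin (2009). Simultaneous placement and scheduling of sensors. *IPSN*.
- A. Kuhnle (2021). Quick streaming algorithms for maximization of monotone submodular functions in linear time. *AISTATS*.
- B. Lehmann, D. Lehmann and N. Nisan (2006). Combinatorial auctions with decreasing marginal utilities. *Games Econ. Behav.*
- S. Wang, W. Bai, C. Lavania and J. Bilmes (2019). Fixing mini-batch sequences with hierarchical robust partitioning. *AISTATS*.
- S. Wang, T. Zhou, C. Lavania and J. Bilmes (2021). Constrained robust submodular partitioning. *NeurIPS*.
- K. Wei, R. Iyer, S. Wang, W. Bai and J. Bilmes (2015). Mixed robust/average submodular partitioning. arXiv:1510.08865.
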